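\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\hT}{\widehat{\mathcal T}_{\lambda,N}}
\newcommand{\hu}{\widehat u_{\lambda,N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfi}{\bfseries\itshape}

\title{Kernel Learning of Helmholtz Solution Operators\\ at the Weyl Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

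\begin{document}
\maketitle

\begin{abstract}
The number of collocation points that physics-informed kernel ridge regression needs in order to reconstruct a high-frequency Helmholtz solution operator is determined, including the leading constant. The domain is smooth, and the medium is smooth but may be heterogeneous and anisotropic. Let $W(k)$ be Weyl's approximation to the number of eigenfrequencies below $k$. Under a polynomial stability bound, $(1+\eps)W(k)$ independent random points and an explicit Gaussian kernel adapted to the medium recover the solution operator to any prescribed power of $1/k$, uniformly over the inputs of local frequency at most $k$. No method based on $(1-\eps)W(k)$ linear measurements of the input can do so. In this sense the kernel solver is free of the pollution effect and uses asymptotically the least possible amount of data.

The kernel has width of order $\sqrt{\log k}/k$, and the logarithm is necessary. In a homogeneous medium, a width $\eta$ between $1/k$ and $\sqrt{\log k}/k$ requires a number of points of exact order $(\eta^{-2}\log k)^{d/2}$. In particular, a width proportional to the wavelength does produce pollution.
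\end{abstract}

\section{Introduction}

Acoustic, seismic and optical simulations often require the response of one medium to many different sources. It then pays to approximate the solution operator once and to reuse it. The difficulty grows with the frequency $\omega$. Resolving the waves in a domain of $\R^d$ takes on the order of $\omega^d$ unknowns, and many discretizations need more, because small local errors accumulate as the waves travel. This excess is known as the pollution effect.

We study these questions for the boundary value problem
\begin{equation}\label{pde}
\begin{cases}
\cL u:=-\sum_{i,j=1}^d A_{ij}\partial_i\partial_j u+A_0\cdot\nabla u-\omega^2u=f, &\text{in } D,\\[0.3em]
\cB u=g, &\text{on }\partial D,
\end{cases}
\end{equation}
where $\cB$ is a Dirichlet, Neumann or impedance condition. The heterogeneous Helmholtz operator $-\nabla\cdot(\mathbf a\nabla)-\omega^2\mathbf n$ takes this form, with $A=\mathbf a/\mathbf n$, after division by $\mathbf n$. Hu and Ortega \cite{HO} observed that kernel ridge regression on the residual of \eqref{pde} at random points yields an estimator of the whole solution operator $\cT:(f,g)\mapsto u$, without input--output training pairs. Its clearest advantage in their experiments is for the Helmholtz equation at high frequency. \textit{Our goal is to find how many points this estimator needs as the frequency grows, and how the kernel must be chosen to attain that number.}

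\subsection{Literature review}

Finite elements of fixed degree suffer from pollution \cite{BS}. The $hp$ version does not, if the degree grows like $\log\omega$. This was proved by Melenk and Sauter \cite{MS} and has since been extended to piecewise smooth media with Gevrey regular boundaries \cite{GMS}. These theorems give quasi-optimality with $C\omega^d$ unknowns for a sufficiently large constant $C$. Explicit resolution thresholds are known from dispersion analysis on uniform grids \cite{Ain}. Fewer unknowns can suffice for smaller classes of inputs: see \cite{GS,GRS} for boundary integral methods, and \cite{CDI} for Gaussian coherent states and sources concentrated near the characteristic set.

The error analysis of symmetric kernel collocation goes back to \cite{FS}. It has been developed for Gaussian process solvers in \cite{BCHOS} and in a statistical setting in \cite{PIKS,Fast}. These works fix the equation and let the number $N$ of points grow. The same is true of the operator bound in \cite{HO}, which assumes a source condition on the solution, has a rate slower than $N^{-1/4}$, and has constants that grow with $\omega$. Larsson and Sundin \cite{LS} found numerically that global radial basis function collocation needs very few points per wavelength, and that this number does not grow with the frequency. We know of no proof of such a statement for a kernel collocation method. That Gaussians whose width is proportional to the point spacing have an error floor is a classical fact of approximation theory \cite{MaS}.

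Our sample count is a phase space version of Landau's necessary density for sampling band-limited functions \cite{Lan}. Bass and Gr\"ochenig showed that the usual random point sets of finite density are almost surely not stable sampling sets on $\R^d$ \cite{BG1}, and obtained positive results for concentrated functions with logarithmic oversampling \cite{BG2}. Two further obstacles arise for \eqref{pde}. Solutions contain evanescent boundary layers, so they are not restrictions of band-limited functions. Moreover, high-order reconstruction from evenly spread points is unstable near a boundary \cite{PTK}.

\subsection{Main results}

Write $|\xi|_x^2=\xi^{\top}A(x)\xi$, and define the {\bfi Weyl density} and the {\bfi Weyl count} by
\begin{equation}\label{weyl}
\rho(x):=(2\pi)^{-d}\,\big|\{\xi:|\xi|_x\le1\}\big|,\qquad W(k):=k^d\int_D\rho(x)\,dx.
\end{equation}
By Weyl's law, $W(k)$ is asymptotic to the number of Dirichlet eigenvalues of $-\mathbf n^{-1}\nabla\cdot(\mathbf a\nabla)$ below $k^2$. For $k\ge\omega$, let $\cF_k$ be the class of inputs $h=(f,g)$ of unit amplitude and local frequency at most $k$, defined in \eqref{class}. Let $\hT$ be the kernel estimator with $N$ points and regularization parameter $\lambda$. The organization and contributions of the paper are as follows.

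\begin{enumerate}
\item Section~\ref{sec:method} specifies the estimator. The kernel is a Gaussian whose shape follows $A(x)$ and whose width is of order $\sqrt{\log k}/k$. For $A=I$ it is the kernel used in \cite{HO}. All parameters are given by explicit formulas.

\item Section~\ref{sec:error} proves the main result, Theorem~\ref{main}. Suppose that \eqref{pde} is polynomially stable. For all $\eps,r>0$ and all large $k$, a random design with
\[
N\le(1+\eps)W(k)\qquad\text{satisfies}\qquad
\|\hT-\cT\|_{\cF_k}:=\sup_{h\in\cF_k}\|\hT h-\cT h\|_{L^2(D)}\le k^{-r}
\]
with probability at least $1-k^{-r}$. No source condition is imposed on the solutions. For $A=I$ and $k=\omega$, the threshold amounts to $2$, about $1.77$ and about $1.61$ points per wavelength in dimensions one, two and three. Plain uniform sampling also works, with $N=O(k^d)$.

\item Section~\ref{sec:lower} shows that both the sample size and the order of the width are sharp. Every method that uses at most $(1-\eps)W(k)$ linear measurements has error at least $ck^{-2-d/2}$ on $\cF_k$, and relative error at least one on some input (Theorem~\ref{lowerN}). In a homogeneous medium, a Gaussian of width $k^{-1}\le\eta\le k^{-1}\sqrt{\log k}$ needs $\asymp(\eta^{-2}\log k)^{d/2}$ interior points, even when their positions and $\lambda$ are optimized (Corollary~\ref{cost}). For the width $\eta=2/\omega$ used in the experiments of \cite{HO}, this is $\omega^d(\log\omega)^{d/2}$.
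\end{enumerate}
Section~\ref{sec:concl} discusses the scope of these results. Two lemmas are proved in Appendix~\ref{app}.

\section{Methodology}\label{sec:method}

\subsection{Problem formulation}

Let $D\subset\R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary and outer normal $\nu$. The matrix field $A$ and the vector field $A_0$ are defined on $\R^d$ and are bounded together with all their derivatives. The matrix $A$ is real, symmetric and uniformly positive definite. On each component of $\partial D$, either
\[
\cB=I\qquad\text{or}\qquad \cB=(\nu^\top A\nu)^{-1/2}\,\nu^\top A\nabla-i\omega\beta,\quad \beta\in C^\infty(\partial D;\R).
\]
These data are fixed, $k$ is a large parameter, and $0\le\omega\le k$. Functions are complex valued. As in \cite{HO}, we write \eqref{pde} as $Pu=h$, where $Pu=\cL u$ and $h=f$ in $D$, while $Pu=\cB u$ and $h=g$ on $\partial D$. The following is assumed throughout.

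\begin{hypothesis}[Polynomial stability]\label{stab}
For a fixed $q\ge0$ and all $u\in H^2(D)$,
\[
\|u\|_{L^2(D)}\le k^q\big(\|\cL u\|_{L^2(D)}+\|\cB u\|_{L^2(\partial D)}\big).
\]
\end{hypothesis}

Since \eqref{pde} is Fredholm of index zero, $\cT$ is then well defined on smooth inputs. Bounds of this type are the usual assumption in the $hp$ theory. For the impedance problem for $-\Delta-\omega^2$ with $\beta=1$, the hypothesis holds for all large $\omega$ \cite{BSW}. For the Dirichlet problem for $-\mathbf n^{-1}\nabla\cdot(\mathbf a\nabla)-\omega^2$, it follows from duality and $H^2$ regularity whenever $\omega^2$ is at distance at least $\omega^{-d}$ from the spectrum. By Weyl's law, this excludes only a set of frequencies of finite measure.

The \emph{spectrum} of a function is the support of its Fourier transform, with plane waves written as $e^{ix\cdot\xi}$. Let $\cE(x_0,r)$ be the space of bounded functions on $\R^d$ with spectrum in $\{|\xi|_{x_0}\le r\}$. Fix $0\le\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\Z^d}\chi(\cdot-j)=1$, and put
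\[
\delta:=k^{-1/2},\qquad x_j:=\delta j,\qquad \chi_j(x):=\chi(x/\delta-j).
\]
We retain the $O(k^{d/2})$ indices for which $\operatorname{supp}\chi_j$ meets $\overline D$. The {\bfi input class} is
\begin{equation}\label{class}
\cF_k:=\Big\{(f,\cB w)\ \Big|\ f=\sum_j\chi_jf_j,\ w=\sum_j\chi_jw_j,\ \ f_j,w_j\in\cE(x_j,k),\ \ \|f_j\|_\infty,\|w_j\|_\infty\le1\Big\}.
\end{equation}

\begin{remark}[Examples of inputs]
If $A=I$, then $f$ and $w$ may be any functions bounded by one with spectrum in $\{|\xi|\le k\}$. This includes incident plane waves. For general $A$, take $k=\omega+\omega^{2/3}$, so that $W(k)\sim W(\omega)$. Then every wave $\alpha e^{i\omega\varphi}$ with fixed smooth $\alpha$ and real $\varphi$ satisfying $|\nabla\varphi(x)|_x\le1$ near $\overline D$ has the form required in \eqref{class}, up to a constant factor and an error $O(k^{-\infty})$. One sees this by linearizing $\varphi$ at each $x_j$. Theorem~\ref{main} tolerates such errors.
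\end{remark}

\subsection{A physics-informed kernel adapted to the medium}

For $\eta>0$, set
\begin{equation}\label{kernel}
K(x,y):=(\det\overline A)^{-1/2}\exp\Big(-\frac{(x-y)^\top\overline A^{-1}(x-y)}{\eta^2}\Big),\qquad \overline A:=\frac{A(x)+A(y)}2.
\end{equation}
Up to normalization, this is the nonstationary Gaussian covariance of spatial statistics \cite{HSK,PS}. Given points $X^{(1)},\dots,X^{(N)}\in\overline D$ and $Y\in\mathbb C^N$, write $\|Y\|_N^2=N^{-1}\sum_i|Y_i|^2$. Inside this norm, a function stands for its vector of samples. The estimator is
\begin{equation}\label{est}
\hu:=\mathop{\arg\min}_{u\in\mathcal H_K}\ \|Pu-Y\|_N^2+\lambda\|u\|_{\mathcal H_K}^2,
\end{equation}
where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. By the representer theorem (see \cite{HO}),
\[
\hu=\sum_{j=1}^Nc_j\overline P_yK(\cdot,X^{(j)}),\qquad
(\mathbf G+\lambda NI)c=Y,\qquad \mathbf G_{ij}=P_x\overline P_yK(X^{(i)},X^{(j)}),
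\]
where $\overline P$ has the conjugate coefficients. The matrix does not depend on the input. We denote by $\hT h$ the function $\hu$ obtained from $Y_i=h(X^{(i)})$.

For the analysis, put $c_\eta:=(\eta^2/4\pi)^{d/2}$ and
\[
\sigma(x,\xi):=e^{-\eta^2|\xi|_x^2/8},\qquad S\phi(x):=\int_{\R^d}\sigma(x,\xi)e^{ix\cdot\xi}\phi(\xi)\,d\xi,\qquad\phi\in L^2(\R^d).
\]
A Gaussian integral gives $K(x,y)=c_\eta\int\sigma(x,\xi)\sigma(y,\xi)e^{i(x-y)\cdot\xi}d\xi$. Hence $\mathcal H_K$ is the range of $S$, with $\|u\|^2_{\mathcal H_K}=c_\eta^{-1}\min\{\|\phi\|_2^2:S\phi=u\}$, and
\begin{equation}\label{feature}
\hu=S\widehat\phi,\qquad \widehat\phi:=\mathop{\arg\min}_{\phi\in L^2}\ \|PS\phi-Y\|_N^2+\lambda c_\eta^{-1}\|\phi\|_2^2 .
\end{equation}

\subsection{Choice of the parameters and the points}

Fix $0<\eps\le1/2$ and an accuracy parameter $M\ge1$. Define
\[
\tau:=\frac{\eps}{30d},\qquad b_j:=1+j\tau,\qquad a:=\frac9{\tau^2},\qquad \ell:=ab_6^2,\qquad m:=M\log k,
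\]
and choose
\begin{equation}\label{param}
\eta:=\frac{\sqrt{8am}}k,\qquad \lambda:=c_\eta e^{-2\ell m}.
\end{equation}
Thus $\sigma=\exp(-am|\xi|_x^2/k^2)$, and $\lambda$ is the value of the spectral density $c_\eta\sigma^2$ at the frequency $b_6k$, slightly above $k$. We shall use the inequalities
\begin{equation}\label{arith}
b_9^d\le1+\eps/2,\qquad ab_5^2+16/\tau\le\ell-1.
\end{equation}

All $N=N_1+N_2\le k^{d+1}$ points are independent. The first $N_1$ have a common probability density $\mu$ on $D$, and the other $N_2$ are uniform on $\partial D$. We require
\begin{equation}\label{design}
N_1\mu\ge(1+\eps)k^d\rho\ \text{ in }D,\qquad
N_1\mu\ge C_0k^d\ \text{ within distance $\delta$ of }\partial D,\qquad N_2\ge k^{d-1/2}.
\end{equation}
The constant $C_0$ is fixed in Proposition~\ref{sampling}. The last two conditions cost $O(k^{d-1/2})$ points, so \eqref{design} can be met with $N=(1+\eps)W(k)+O(k^{d-1/2})$. It can also be met with $\mu$ uniform and $N=O(k^d)$.

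\section{Approximation and estimation error bounds}\label{sec:error}

We first construct an element of $\mathcal H_K$ that is close to $\cT h$ and has a small penalty. We then show that the regularized empirical risk controls the residual everywhere. Together these facts bound the reconstruction error.

Throughout, $k\ge k_0$, where $k_0$ and the constants $C,c$ may depend on $D,A,A_0,\beta,\chi,q,\eps,M$ and on orders of differentiation. They do not depend on $\omega$ or $h$. The symbol $k^*$ denotes a power of $k$ whose exponent \emph{depends only on $d$ and $q$}; it may change from line to line. A quantity is \emph{negligible} if it is $O(k^{-r})$ for every $r$. Since $e^m=k^M$, a negligible quantity remains so after multiplication by $e^{Cm}$.

A function $\alpha$, depending on $k$, is {\bfi slow} if $|\partial^\gamma\alpha|\le C_\gamma\delta^{-|\gamma|}$ for all $\gamma$. A {\bfi packet} with center $x_0$, bandwidth $b\le2$ and size $\|\varphi\|_2$ is a function
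\begin{equation}\label{packet}
v(x)=\int_{|\xi|_{x_0}\le bk}\alpha(x,\xi)e^{ix\cdot\xi}\varphi(\xi)\,d\xi,
\end{equation}
where $\alpha(\cdot,\xi)$ is slow, uniformly in $\xi$, and supported in the ball $B(x_0,C\delta)$. Let $\Phi(x):=\prod_{i=1}^d(\sin x_i)/x_i$. This function is in $L^2$ and has spectrum $[-1,1]^d$. We use two elementary facts.
\begin{itemize}
\item[(P1)] If $\alpha$ is slow and supported in $B(x_0,C\delta)$, and $F\in\cE(x_0,bk)$, then $\alpha F$ is a packet of bandwidth $b+C/k$ and size at most $C\|F\|_\infty$. Indeed, $\alpha F=(\alpha/\Phi_0)(\Phi_0F)$ with $\Phi_0=\Phi(\cdot-x_0)$.
\item[(P2)] Fix $b'>b$. A packet of bandwidth $b$ and size one is the sum of an element of $\cE(x_0,b'k)$, whose $L^2$ and $L^\infty$ norms are at most $k^*$, and a function that is negligible in every $H^s(\R^d)$. Indeed, the Fourier transform of $\alpha(\cdot,\xi)$ at $\zeta$ is $O((1+\delta|\zeta|)^{-r})$ for every $r$.
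\end{itemize}

\subsection{Approximation error}

Near the boundary, evanescent waves have to be represented by real frequencies. That this is possible at the price of growth outside the domain is the superoscillation phenomenon \cite{Ber}. The following lemma, proved in Appendix~\ref{app}, shows that the price is polynomial in the accuracy, even if the bandwidth may increase only slightly. We write $z=(y,t)\in\R^{d-1}\times\R$, with dual variable $(\xi',\xi_d)$, and $\R^d_+=\{t>0\}$.

\begin{lemma}[Band-limited continuation]\label{half}
Let $0\le n\le1\le b\le3/2$ and $J\ge1$. Let $G\in L^2(\R^d)$ have spectrum in $\{|\xi|\le b\}$. Suppose that $U\in H^{2J}(\R^d_+)$ satisfies $(-\Delta-n)^JU=G$ in $\R_+^d$, and that its Fourier transform in $y$ vanishes for $|\xi'|>b$. Put $\mathcal N=\|U\|_{H^{2J}}+\|G\|_2$. Then for every $T>0$ there is a function $V$ with spectrum in $\{|\xi|\le b+2\tau\}$ such that
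\[
\|V\|_{L^\infty(\R^d)}\le Ce^{\tau T}\mathcal N,\qquad \|U-V\|_{L^\infty(\R^d_+)}\le Ce^{-\tau^2T/8}\mathcal N,\qquad C=C(d,J,\tau).
\]
\end{lemma}

The power $J$ is what allows us to treat variable coefficients and curved boundaries: a high power of the frozen operator annihilates the localized solution to high order, up to source terms.

\begin{proposition}[Packet expansion of the solution]\label{packets}
For every $h\in\cF_k$ there is a sum $v$ of $O(k^{d/2})$ packets, of bandwidth $b_4$ and size at most $k^*e^{16m/\tau}$, such that $\|\cT h-v\|_{L^2(D)}\le k^*e^{-2m}$.
\end{proposition}

\begin{proof}
Let $h=(f,\cB w)$. By (P1), $w$ is already such a sum. It remains to approximate $u:=\cT h-w$, which satisfies
\[
k^{-2}\cL u=F:=k^{-2}(f-\cL w),\qquad \cB u=0.
\]
By Bernstein's inequality, on any ball $B(x_0,C\delta)$ the function $F$ is a sum of $O(1)$ products of a slow function and an element of $\cE(x_0,(1+C\delta)k)$ of norm $O(1)$.

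\emph{Step 1: regularity.} Write $\|\cdot\|_s$ for the norm of $H^s(D)$. Elliptic regularity for the principal part of \eqref{pde} gives
$\|u\|_{s+2}\le C_s(k^{s+2}+k^2\|u\|_s+k\|u\|_{s+1})$.
We absorb the last two terms by interpolation between $L^2$ and $H^{s+2}$. Hypothesis~\ref{stab} then yields
\begin{equation}\label{reg}
\|u\|_s+\|\cT h\|_s\le C_sk^{s+q+2},\qquad s=0,1,2,\dots
\end{equation}

\emph{Step 2: freezing the coefficients.} We approximate each $U:=\chi_ju$ separately. Suppose first that $\operatorname{supp}\chi_j$ contains a point $x_0\in\partial D$. After an affine change of variables, $x_0=0$, $A(x_0)=I$, and locally $D=\{x_d>\Gamma(x')\}$ with $\Gamma(0)=0$ and $\nabla\Gamma(0)=0$. Introduce
\[
z=(y,t):=k\,(x',\,x_d-\Gamma(x')).
\]
On $B(0,C\delta)$, the functions $k\Gamma$, $\delta^{-1}\nabla\Gamma$ and $\delta^{-1}(A-I)$ are slow. In the new variables, slow means $|\partial_z^\gamma\alpha|\le C_\gamma\delta^{|\gamma|}$. We have $e^{ix\cdot\xi}=e^{i\xi_d\Gamma}e^{iz\cdot\xi/k}$, and $e^{\pm i\xi_d\Gamma}$ is slow for $|\xi|\le2k$. So the packets centered at $x_0$ are the same in both coordinate systems, with frequencies divided by $k$, and (P1) and (P2) apply in either system.

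With $n=\omega^2/k^2$ and $L_0:=-\Delta_z-n$, we have $k^{-2}\cL=L_0-\delta E$, where $E$ is a differential operator in $z$ with slow coefficients. In the non-Dirichlet case, similarly, $k^{-1}\cB=B_0-\delta E'$, where $B_0=-\partial_t-i\beta_0$ and $\beta_0$ is a bounded real constant. In the Dirichlet case put $B_0=I$ and $E'=0$.

Let $\mathcal Z$ be the class of differential operators in $z$ with slow coefficients supported in $\operatorname{supp}\chi_j$. By \eqref{reg},
\begin{equation}\label{tame}
\|Zu\|_{H^s(\R^d_+)}\le Ck^{q+2+d/2}\qquad\text{for all $Z\in\mathcal Z$ and all $s$.}
\end{equation}
Since $[L_0,Z]\in\delta\mathcal Z$, we have $L_0Zu=ZF+\delta Z'u$ for some $Z'\in\mathcal Z$. Iteration gives
\begin{equation}\label{power}
L_0^JU=Z_1F+\delta^JZ_2u\quad\text{in }\R^d_+,\qquad Z_1,Z_2\in\mathcal Z.
\end{equation}
By (P1) and (P2), every function $ZF$ has spectrum in $\{|\xi|\le b_1\}$, up to a term that is negligible in all Sobolev norms.

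\emph{Step 3: tangential frequencies.} Let $\Theta$ be the Fourier projection in $y$ onto $\{|\xi'|>b_1\}$, with $\Theta=0$ if $d=1$. We claim that, for every integer $r\ge0$,
\begin{equation}\label{tang}
\|\Theta Zu\|_{H^s(\R^d_+)}\le C\delta^rk^{q+2+d/2}\qquad\text{for all $Z\in\mathcal Z$ and all $s$.}
\end{equation}
The case $r=0$ follows from \eqref{tame}. Assume the claim for $r$, and let $\alpha\in\mathcal Z$ be a function. Then $L_0(\alpha u)=\alpha F+\delta Z'u$, and $B_0(\alpha u)=\delta Z''u$ on $\{t=0\}$, with $Z''=0$ in the Dirichlet case.

For $|\xi'|>b_1$ we have $|\xi'|^2-n\ge c(1+|\xi'|^2)$. Hence $-\partial_t^2+|\xi'|^2-n$ with the boundary condition $B_0$ is coercive on the half-line; the term with $\beta_0$ does not contribute to the real part of the energy. The energy estimate, and the equation for the higher $t$-derivatives, give
\[
\|\Theta(\alpha u)\|_{H^s}\le C\big(\|\Theta(\alpha F)\|_{H^s}+\delta\|\Theta Z'u\|_{H^s}+\delta\|\Theta Z''u\|_{H^{s+1}}\big).
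\]
The first term is negligible, so \eqref{tang} holds with $r+1$ for $Z=\alpha$. Every $Zu$ is a finite sum of terms $\partial_z^\gamma(\alpha u)$, and $\Theta$ commutes with derivatives. This proves the claim.

\emph{Step 4: continuation.} Take $J\ge4M$, so that $\delta^J\le e^{-2m}$. By \eqref{power}, $L_0^JU=G+R$ in $\R^d_+$, with $G,R\in L^2(\R^d)$ such that $G$ has spectrum in $\{|\xi|\le b_1\}$, $\|G\|_2\le k^*$ and $\|R\|_2\le k^*e^{-2m}$. Here $Z_2u$ has been extended by zero. Moving the low frequencies of $R$ into $G$, we may assume that $R$ has spectrum in $\{|\xi|\ge b_1\}$. Then $U_1:=L_0^{-J}R$ satisfies $\|U_1\|_{H^{2J}}\le k^*e^{-2m}$.

The function $U_2:=(I-\Theta)(U-U_1)$ satisfies the assumptions of Lemma~\ref{half} with $b=b_1$ and $\mathcal N\le k^*$. By \eqref{tang}, $\|U-U_2\|_{L^2(\R^d_+)}\le k^*e^{-2m}$. The lemma with $T=16m/\tau^2$ provides $V$ with spectrum in $\{|\xi|\le b_3\}$ and
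\[
\|V\|_\infty\le k^*e^{16m/\tau},\qquad\|U_2-V\|_{L^\infty(\R^d_+)}\le k^*e^{-2m}.
\]
Let $\widetilde\chi$ be a slow cutoff, supported in $B(x_0,C\delta)$ and equal to one on $\operatorname{supp}\chi_j$. Then $\widetilde\chi V$ is a packet of the required bandwidth and size, and $\|\widetilde\chi V-\chi_ju\|_{L^2(D)}\le k^*e^{-2m}$.

If instead $\operatorname{supp}\chi_j\subset D$, take $x_0=x_j$ and $\Gamma=0$. Now \eqref{tame} and \eqref{power} hold on all of $\R^d$, so $V:=U-U_1$ already has spectrum in $\{|\xi|\le b_1\}$, and we conclude in the same way. Summing over $j$ completes the proof.
\end{proof}

\begin{proposition}[Approximation error]\label{approx}
For every $h\in\cF_k$ there is $\phi^*\in L^2(\R^d)$ with
\[
\|S\phi^*-\cT h\|_{C^2(\overline D)}+e^{-\ell m}\|\phi^*\|_2\le k^*e^{-m}.
\]
\end{proposition}

\begin{proof}
We invert $S$ on packets by the usual parametrix construction. Consider one integrand $\alpha(x)e^{ix\cdot\xi}$ of \eqref{packet}, with $|\xi|_{x_0}\le b_4k$. For a test function $\psi(x)=\int\widetilde\psi(\zeta)e^{ix\cdot\zeta}d\zeta$, put $\phi_\xi=\widetilde\psi(\cdot-\xi)$. Since $|\partial_\xi^\gamma\sigma|\le C\eta^{|\gamma|}$ everywhere, Taylor's formula gives, uniformly in $x$,
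\begin{equation}\label{taylor}
e^{-ix\cdot\xi}S\phi_\xi(x)=\sum_{|\gamma|<J}\frac{\partial_\xi^\gamma\sigma(x,\xi)}{\gamma!}(-i\partial)^\gamma\psi(x)+O\Big(\eta^J\int|\zeta|^J|\widetilde\psi(\zeta)|\,d\zeta\Big).
\end{equation}
For $|\xi|\le Ck$ we have
$|\partial_x^{\gamma'}\partial_\xi^\gamma\sigma^{\pm1}|\le Cm^{|\gamma|+|\gamma'|}k^{-|\gamma|}\sigma^{\pm1}$.
Thus, if $\psi=\alpha_1/\sigma(\cdot,\xi)$, the sum in \eqref{taylor} equals $(I+\mathcal R)\alpha_1$, where the differential operator $\mathcal R$ maps a slow function to $m\delta$ times a slow function. Choose $\alpha_1=\sum_{j<J}(-\mathcal R)^j\alpha$, so that the sum is $\alpha+O((m\delta)^J)$.

On $\operatorname{supp}\alpha$ we have $|\xi|_x\le b_5k$. Hence $e^{-ab_5^2m}\psi$ is slow and supported in $B(x_0,C\delta)$. Since $\eta/\delta\le Cm\delta$, it follows that
\[
\|\phi_\xi\|_2\le Ce^{ab_5^2m},\qquad \|S\phi_\xi-\alpha e^{ix\cdot\xi}\|_\infty\le C(m\delta)^Je^{ab_5^2m}.
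\]
Take $J$ so large that the last bound is at most $e^{-(2+16/\tau)m}$. Integrate in $\xi$ and sum over the packets of Proposition~\ref{packets}. By \eqref{arith}, we obtain $\phi^*$ with $\|\phi^*\|_2\le k^*e^{(\ell-1)m}$, such that $v:=S\phi^*-\cT h$ satisfies $\|v\|_{L^2(D)}\le k^*e^{-2m}$.

It remains to improve the norm. Since $1/k\le\eta\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Sbound}
\|S\phi\|_{C^s(\R^d)}\le C_sk^{s+d/2}\|\phi\|_2.
\end{equation}
With \eqref{reg}, this yields $\|v\|_{H^s(D)}\le k^*k^se^{\ell m}$. Interpolating between $L^2$ and $H^s$, with $s\ge(d+2)(\ell+2)$, we get $\|v\|_{H^{d+2}(D)}\le k^*e^{-m}$. Finally, $H^{d+2}(D)\subset C^2(\overline D)$.
\end{proof}

\subsection{Estimation error}

At a fixed density per wavelength, random points leave holes that are many wavelengths wide. We therefore aim for a sampling inequality that loses a factor $e^{\eps m}$, which the accuracy $e^{-m}$ of Proposition~\ref{approx} can absorb. We use two classical results.

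\medskip\noindent{\bf Remez inequality} \cite{BrG}.\quad Let $B\subset\R^d$ be a convex body, $0<\gamma<1$, and $E\subset B$ a measurable set with $|E|\ge(1-\gamma)|B|$. Every polynomial $p$ of degree at most $s$ satisfies
\begin{equation}\label{remez}
\sup_B|p|\le\Psi(\gamma)^s\sup_E|p|,\qquad\Psi(\gamma):=\frac{1+\gamma^{1/(2d)}}{1-\gamma^{1/(2d)}}.
\end{equation}

\noindent{\bf Net theorem} \cite{HW,BEHW}.\quad For $0<\gamma<1$ there is a constant $C(\gamma)$ with the following property. Let $\mathcal U$ be a finite-dimensional space of continuous functions, and let $Z_1,\dots,Z_{n}$ be independent with a common law $\mathbb Q$, where $n\ge C(\gamma)(\dim\mathcal U+1)$. With probability at least $1-2e^{-n/C(\gamma)}$,
\begin{equation}\label{net}
\mathbb Q\big(|p|>2\max\nolimits_i|p(Z_i)|\big)\le\gamma\qquad\text{for all }p\in\mathcal U.
\end{equation}
To obtain this form, note that the sets $\{\operatorname{Re}p>t\}$ form a class of Vapnik--Chervonenkis dimension at most $2\dim\mathcal U+1$. With the stated probability, the sample meets every such set of measure at least $\gamma/4$. The set in \eqref{net} is covered by four sets of the class that contain no sample point.

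\medskip
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{trig}
For $0<\theta<1$ there are $c,s_0>0$, depending only on $d$ and $\theta$, with the following property. Let $s\ge s_0$ and $\Lambda\subset\Z^d\cap[-s,s]^d$. Let $Z_i$ be at least $\#\Lambda+\theta s^d$ independent uniform points of $\R^d/\Z^d$. With probability at least $1-e^{-cs^d}$, every $p(x)=\sum_{\xi\in\Lambda}c_\xi e^{2\pi i\xi\cdot x}$ satisfies $\|p\|_\infty\le e^{\theta s}\max_i|p(Z_i)|$.
\end{lemma}

\begin{proposition}[Uniform control of the residual]\label{sampling}
There are $C_0,c_0>0$, depending only on $d$, $A$ and $\eps$, with the following property. Under \eqref{param} and \eqref{design}, with probability at least $1-k^{d+1}e^{-c_0m^d}$,
\begin{equation}\label{samp}
\sup_{\overline D}|PS\phi|\le k^*e^{\eps m}\big(\|PS\phi\|_N+e^{-\ell m}\|\phi\|_2\big)\qquad\text{for all }\phi\in L^2(\R^d).
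\end{equation}
\end{proposition}

\begin{proof}
Since $N\le k^{d+1}$, we may replace $\|\cdot\|_N$ by the maximum over the sample.

\emph{Step 1: reduction to band-limited functions.} We have $\cL S\phi=\int\sigma_1e^{ix\cdot\xi}\phi\,d\xi$, where $\sigma_1=e^{-ix\cdot\xi}\cL(\sigma e^{ix\cdot\xi})$ satisfies $|\sigma_1|\le C(k+|\xi|+\eta^2|\xi|^2)^2\sigma$. Fix $x_0\in\overline D$ and split the integral at $|\xi|_{x_0}=b_7k$. For $x\in B(x_0,\delta)$, the outer part involves only $|\xi|_x\ge b_6k$. By the Cauchy--Schwarz inequality, it is at most $k^*e^{-\ell m}\|\phi\|_2$. The inner part, multiplied by a slow cutoff, is a packet of bandwidth $b_7$ and size at most $k^2\|\phi\|_2$. By (P2), there is $F\in\cE(x_0,b_8k)$ with
\[
\|F\|_\infty\le k^*\|\phi\|_2,\qquad|\cL S\phi-F|\le k^*e^{-\ell m}\|\phi\|_2\quad\text{on }B(x_0,\delta).
\]
Let $x_0$ range over a $1/k$-net of $\overline D$ with $O(k^d)$ elements. For the interior part of \eqref{samp}, it suffices to show that for each $x_0$, with probability at least $1-Ce^{-c_0m^d}$,
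\begin{equation}\label{local}
|F(x)|\le Ce^{\eps m}\max_{X^{(i)}\in D\cap B(x_0,\delta)}|F(X^{(i)})|+Ce^{-\ell m}\|F\|_\infty
\end{equation}
for all $F\in\cE(x_0,b_8k)$ and all $x\in\overline D$ with $|x-x_0|\le1/k$.

We shall extract uniform subsamples as follows. If $N_1\mu\ge t$ on a set $\Omega$, then $\mu$ is a mixture in which the uniform law on $\Omega$ has weight $t|\Omega|/N_1$. The sample therefore contains a binomial number, with mean $t|\Omega|$, of independent uniform points of $\Omega$. In Steps 2 and 3 we move $x_0$ to the origin and magnify by $k$. Then $|x|\le1$, and $F$ has spectrum in $\{|\xi|_{x_0}\le b_8\}$. The constants in these two steps depend only on $d$, $A$ and $\eps$.

\emph{Step 2: $x_0$ is at distance at least $\delta/2$ from $\partial D$.} Fix $\tau'>0$ such that $[-\tau',\tau']^d\subset\{|\xi|_{x_0}\le\tau\}$ for every $x_0$. Put $s=\lceil(\ell+1)m\rceil$, $R=3es/\tau'$ and $Q=[-R/2,R/2]^d$, and define
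\[
F_x(y):=F(y)\,\Phi\big(\tau'(y-x)/s\big)^s,\qquad p(y):=\sum_{j\in\Z^d}F_x(y+Rj).
\]
For $y\in Q$ and $j_i\neq0$ we have $|y_i+Rj_i-x_i|\ge R|j_i|/3$. The corresponding factor of the window is then at most $(e|j_i|)^{-s}$ in modulus. Hence $|p-F_x|\le Ce^{-s}\|F\|_\infty$ on $Q$.

The function $p$ is a trigonometric polynomial with frequencies in $(2\pi/R)\Z^d\cap\{|\xi|_{x_0}\le b_9\}$. By \eqref{arith}, this set has at most $(1+\eps/2+o(1))\rho(x_0)R^d$ elements. By \eqref{design} and Chernoff's bound, with probability at least $1-e^{-cm^d}$ the sample contains at least $(1+3\eps/4)\rho(x_0)R^d$ independent uniform points of $Q$. Since $R\asymp m$, Lemma~\ref{trig} with a sufficiently small $\theta$ gives
\[
\|p\|_\infty\le e^{\eps m}\max_{X^{(i)}\in Q}|p(X^{(i)})|
\]
for all such polynomials, outside an event of probability $Ce^{-cm^d}$. As $F_x(x)=F(x)$ and $|F_x|\le|F|$, this proves \eqref{local}.

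\emph{Step 3: $x_0$ is at distance less than $\delta/2$ from $\partial D$.} Let $\Omega$ be the intersection of $B(0,3m)$ with the magnified domain. By Bernstein's inequality, the Taylor polynomial $p$ of $F$ at the origin of a suitable degree $s\le Cm$ satisfies $|F-p|\le e^{-(\ell+1)m}\|F\|_\infty$ on $\overline\Omega$. Since $\Psi(\gamma)\to1$ as $\gamma\to0$, we can fix $\gamma>0$, independent of $m$, with $\Psi(3^d\gamma)^s\le e^{\eps m}$.

By the interior ball condition, $x$ lies in a closed ball $B\subset\overline\Omega$ of radius $m$. In particular, $|B|\le|\Omega|\le3^d|B|$. With probability at least $1-e^{-cm^d}$, the sample contains $C_0|\Omega|/2$ independent uniform points of $\Omega$. The polynomials of degree at most $s$ form a space of dimension at most $Cm^d$. So, if $C_0$ is large enough, \eqref{net} holds for this space outside an event of probability $Ce^{-cm^d}$. Applying \eqref{remez} on $B$, we get $|p(x)|\le2e^{\eps m}\max_{X^{(i)}\in\Omega}|p(X^{(i)})|$. This proves \eqref{local} again.

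\emph{Step 4: the boundary residual.} Let $r=k^{-1-1/(4d)}$. A boundary cap of radius $r/2$ contains on average at least $ck^{1/4}$ sample points. Hence, with probability at least $1-k^*e^{-ck^{1/4}}$, the boundary points have fill distance at most $r$ in $\partial D$. For $d=1$ this means that both endpoints are sampled, and there is nothing more to prove. For $d\ge2$, local polynomial reproduction in charts \cite[Chapter 3]{Wen} gives
\[
\sup_{\partial D}|\psi|\le C_J\Big(\max_{X^{(i)}\in\partial D}|\psi(X^{(i)})|+r^J\|\psi\|_{C^J(\partial D)}\Big)
\]
for each fixed $J$ and all smooth $\psi$. Take $\psi=\cB S\phi$ and $J\ge4d\ell M$. By \eqref{Sbound}, the last term is at most $k^*e^{-\ell m}\|\phi\|_2$. A union bound completes the proof.
\end{proof}

\subsection{Uniform bound for the total reconstruction error}

\begin{theorem}[{\bf Reconstruction at the Weyl density}]\label{main}
Let $0<\eps\le1/2$ and $M\ge1$, and let $C_0,c_0$ be as in Proposition~\ref{sampling}. There is an exponent $q_1=q_1(d,q)$ such that the following holds for all $k\ge k_0$ and all $0\le\omega\le k$ that satisfy Hypothesis~\ref{stab}. Choose the kernel, the parameters and the points according to \eqref{kernel}, \eqref{param} and \eqref{design}. With probability at least $1-k^{d+1}\exp(-c_0(M\log k)^d)$, simultaneously for all $h\in\cF_k$ and all $Y\in\mathbb C^N$, the estimator \eqref{est} satisfies
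\begin{equation}\label{mainbound}
\|\hu-\cT h\|_{L^2(D)}\le k^{q_1+\eps M}\big(k^{-M}+\|Y-h\|_N\big).
\end{equation}
In particular, $\|\hT-\cT\|_{\cF_k}\le k^{q_1-M/2}$.
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{sampling}, and take $\phi^*$ from Proposition~\ref{approx}. Since $\lambda c_\eta^{-1}=e^{-2\ell m}$, the functional in \eqref{feature} is at most $2\Delta^2$ at $\phi^*$, where $\Delta=k^*e^{-m}+\|Y-h\|_N$. The same bound holds at the minimizer $\widehat\phi$. Therefore $\phi=\widehat\phi-\phi^*$ satisfies
\[
\|PS\phi\|_N+e^{-\ell m}\|\phi\|_2\le C\Delta.
\]
By \eqref{samp} and Proposition~\ref{approx}, $\sup_{\overline D}|P\hu-h|\le k^*e^{\eps m}\Delta$. Hypothesis~\ref{stab}, applied to $\hu-\cT h$, gives \eqref{mainbound}.
\end{proof}

Neither $q_1$ nor $c_0$ depends on $M$. Taking $M$ large and replacing $\eps$ by $\eps/2$ gives the statement in the introduction. Higher accuracy thus calls for a wider kernel, but it does not change the leading order of $N$.

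\begin{remark}[Connection to the Green function]
Write $\hT h=\sum_ih(X^{(i)})\psi_i$. In \cite{HO}, the basis $\{\psi_i\}$ is interpreted as an approximation of the Green function $G$. Theorem~\ref{main} gives this a precise meaning. For $A=I$, the inputs $(e^{i\xi\cdot x},0)$ yield
\[
\sup_{|\xi|\le k}\Big\|\sum_{i\le N_1}\psi_i\,e^{i\xi\cdot X^{(i)}}-\int_DG(\cdot,y)e^{i\xi\cdot y}\,dy\Big\|_{L^2(D)}\le k^{q_1-M/2}.
\]
So the measure with weights $\psi_i(x)$ at the interior points reproduces the Fourier transform of $G(x,\cdot)$ on the whole band.
\end{remark}

\section{Lower bounds and the pollution effect}\label{sec:lower}

\subsection{The number of measurements}

The first lower bound is a dimension count in the spirit of \cite{Lan}.

\begin{theorem}[{\bf Necessity of the Weyl count}]\label{lowerN}
Let $0<\eps<1$ and let $k$ be large. Let $\mathcal A:\cF_k\to L^2(D)$ be any map that depends on $h$ only through $N\le(1-\eps)W(k)$ linear measurements, which may be chosen adaptively. Then there is $h\in\cF_k$ with
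\[
\|\mathcal Ah-\cT h\|_{L^2(D)}\ge\|\cT h\|_{L^2(D)}\ge ck^{-2-d/2}.
\]
\end{theorem}

\begin{proof}
Choose finitely many small closed cubes $Q_l$ with disjoint neighborhoods $Q_l'\Subset D$, such that the convex sets $\Omega_l=\bigcap_{x\in Q_l'}\{|\xi|_x\le1\}$ satisfy
\[
(2\pi)^{-d}\sum_l|Q_l|\,|\Omega_l|>(1-\eps)\int_D\rho.
\]
Let $\alpha_l$ be the sum of those $\chi_j$ whose support meets $Q_l$. Consider the functions $f=\sum_l\alpha_lp_l$, where $p_l$ is a trigonometric polynomial with period cell $Q_l$ and frequencies in $k\Omega_l$. For large $k$ they form a subspace of $C_c^\infty(D)$ of dimension greater than $N$. Some nonzero $h=(f,0)$ is therefore annihilated by the measurements that $\mathcal A$ performs on the zero input, and then $\mathcal A(\pm h)=\mathcal A(0)$.

Normalize by $\max_l\|p_l\|_\infty=1$, so that $\pm h\in\cF_k$. By Parseval's identity, $\|f\|_2\ge ck^{-d/2}$ and $\|\cL^*f\|_2\le Ck^2\|f\|_2$. Hence
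\[
\|f\|_2^2=\langle\cT h,\cL^*f\rangle\le Ck^2\|\cT h\|_{L^2(D)}\|f\|_2.
\]
This proves the second inequality. The first holds for $h$ or for $-h$, by the triangle inequality.
\end{proof}

The theorem applies to every realization of a random design, so it matches Theorem~\ref{main}.

\subsection{The width of the kernel}

In this subsection $\cL=-\Delta-\omega^2$, so that $K(x,y)=e^{-|x-y|^2/\eta^2}$, and $k=\vartheta\omega$ with a fixed $\vartheta>1$. The width $\eta$ is now arbitrary. A narrow kernel fails because of aliasing: a nearly resonant wave can have exactly the same samples of $Pu$ as a much weaker wave of higher frequency, and the penalty then prefers the weaker one.

\begin{theorem}[{\bf Pollution for narrow kernels}]\label{lowereta}
Let $k$ be large. For any $N_1$ interior points and any $N_2\le k^{d-1/3}$ boundary points, there is $h\in\cF_k$ with $\|\cT h\|_{L^2(D)}\ge ck^{-2-d/2}$ such that, for all $\eta,\lambda>0$,
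\[
\|\hT h\|_{L^2(D)}\le Ck^{-1/4}\exp\big(C\eta^2(k^2+N_1^{2/d})\big)\,\|\cT h\|_{L^2(D)}.
\]
The constants $c$ and $C$ depend only on $D$ and $\vartheta$.
\end{theorem}

\begin{proof}
Fix $s\ge1$ such that $D$ contains a cube of side $2\pi/s$. We identify $p=\sum_{\xi\in s\Z^d}p_\xi e^{ix\cdot\xi}$ with its coefficient vector, whose Euclidean norm is $\|p\|$. Let $\Phi_1$ be a dilate of $\Phi$ with spectrum in $B(0,1/4)$ and without zeros on $\overline D$. Then
\begin{equation}\label{equiv}
\|\Phi_1p\|_{L^2(\R^d)}\asymp\|\Phi_1p\|_{L^2(D)}\asymp\|p\|.
\end{equation}
Let $\Sigma$ and $\Sigma_0$ be the sets of $\xi\in s\Z^d$ for which $\big||\xi|-\omega\big|$ is at most $k^{3/4}$ and $k^{1/2}$, respectively. Then $\#\Sigma\asymp k^{d-1/4}$ and $\#\Sigma_0\asymp k^{d-1/2}$. Choose $R=C(k+N_1^{1/d})$ such that $B(0,R)$ contains $\Sigma$ and at least $4N_1$ lattice points.

Among the polynomials with frequencies in $B(0,2R)$, let $I-\Pi$ be the orthogonal projection onto those that vanish at all interior points. Then $\operatorname{tr}\Pi\le N_1$. Averaging over the lattice points $\xi_0\in B(0,R)$, we find one with
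\[
\sum_{\xi\in\Sigma+\xi_0}\Pi_{\xi\xi}\le\#\Sigma/4.
\]
Hence $\langle\Pi p_0,p_0\rangle\le\|p_0\|^2/2$ on a subspace of $\ell^2(\Sigma+\xi_0)$ of dimension at least $\#\Sigma/2$. For $p_0$ in this subspace, the polynomial $p=e^{-ix\cdot\xi_0}(I-\Pi)p_0$ vanishes at the interior points, has frequencies in $B(0,3R)$, and satisfies
\begin{equation}\label{mass}
\|\mathbf 1_\Sigma p\|\ge\|p_0\|/2\ge\|p\|/2.
\end{equation}

Impose $p_\xi=0$ on $\Sigma_0$. We can then define $v$ by dividing the Fourier transform of $\Phi_1p$ by $l(\xi)=(|\xi|^2-\omega^2)/k^2$, so that $\cL v=k^2\Phi_1p$. Impose also $\cB v=0$ at the boundary points. These are $O(k^{d-1/3})$ linear conditions in total, so some $p\ne0$ satisfies them. The resulting $Pv$ vanishes at all $N$ points.

Let $p'$ have the coefficients $p_\xi/l(\xi)$, and normalize by $\|p'\|=1$. Since $|l|\le Ck^{-1/4}$ on $\Sigma$, \eqref{mass} gives $\|p\|\le Ck^{-1/4}$. For lattice points $\xi\notin\Sigma_0$ and $|\zeta-\xi|\le1/4$ we have $|l(\xi)/l(\zeta)-1|\le Ck^{-1/2}$. Hence $\|v-\Phi_1p'\|_2\le Ck^{-1/2}$.

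Write $v=u-z$, where $u$ is the part of $v$ with spectrum in $\{|\xi|\le k\}$. Outside this ball $l\ge1-\vartheta^{-2}$. Together with \eqref{equiv}, this gives
\[
\|z\|_2\le Ck^{-1/4},\qquad \|u\|_{L^2(D)}\asymp\|u\|_2\asymp1.
\]
Take $h=Pu$, so that $\cT h=u$. The function $z$ fits the samples of $h$ exactly, and $z=S\phi$ with $\|\phi\|_2\le Ce^{\eta^2(3R+1)^2/8}\|z\|_2$. By \eqref{feature}, $\|\widehat\phi\|_2\le\|\phi\|_2$ for every $\lambda>0$. Plancherel's theorem then gives $\|\hT h\|_2\le C\|\phi\|_2$, which is the asserted bound. Finally, $\|u\|_\infty+\|\cL u\|_\infty\le Ck^{2+d/2}$, so $ck^{-2-d/2}h\in\cF_k$.
\end{proof}

\begin{corollary}[Cost of a given width]\label{cost}
Fix $r>2+d/2$. Let $N_1(k,\eta)$ be the least number of interior points for which $\|\hT-\cT\|_{\cF_k}\le k^{-r}$ can be achieved, with some $\lambda>0$ and at most $k^{d-1/3}$ boundary points. For large $k$, uniformly in $k^{-1}\le\eta\le k^{-1}\sqrt{\log k}$,
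\[
N_1(k,\eta)\asymp\big(\eta^{-2}\log k\big)^{d/2}.
\]
Uniform random points attain this order with probability tending to one.
\end{corollary}

\begin{proof}
Theorem~\ref{lowereta} forces $\eta^2(k^2+N_1^{2/d})\ge c\log k$, and Theorem~\ref{lowerN} forces $N_1\ge ck^d$. Together they give the lower bound.

For the upper bound, take $\eps=1/2$ and $M$ large, and define $k'\ge2k$ by $\eta^2k'^2=8aM\log k'$. Then $k'\asymp\eta^{-1}\sqrt{\log k}$. Apply Theorem~\ref{main} with $k'$ in place of $k$, using $O(k'^d)$ uniform interior points and $\lceil k'^{\,d-1/2}\rceil\le k^{d-1/3}$ boundary points. By (P1) and (P2), each element of $\cF_k$ differs from an element of $k^*\cF_{k'}$ by a uniformly negligible function. Hypothesis~\ref{stab} and the last term of \eqref{mainbound} absorb this difference.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Helmholtz problems in smooth media, the number of samples needed to learn the solution operator on inputs of local frequency at most $k$ is asymptotically the Weyl count $W(k)$. Kernel ridge regression attains it with independent random points, one explicit kernel and one linear system, without any knowledge of the eigenfunctions. In a homogeneous medium, a width proportional to the wavelength costs an additional factor $(\log k)^{d/2}$, and widening the kernel by a factor of order $\sqrt{\log k}$ removes this loss.

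The results are asymptotic and assume exact arithmetic. The matrix $\mathbf G+\lambda NI$ has a condition number that is polynomial in $k$, but the exponents produced by \eqref{param} are large and have not been optimized. Absence of pollution is meant as uniform accuracy on $\cF_k$ with $O(k^d)$ points. We do not claim quasi-optimality for all $L^2$ sources, which no method based on finitely many point values can have. Corners, discontinuous coefficients and fast solvers for the linear system remain open.

\appendix
\section{Detailed proofs of two lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{half}]
\emph{Step 1: one decaying exponential.} Let $0\le\kappa\le2$. Let $\mathcal S$ be the first time at which a standard Brownian motion with drift $T$ reaches the level $\kappa$. Its law is the inverse Gaussian distribution, with
$\mathbb Ee^{-s\mathcal S}=\exp(-\kappa(\sqrt{T^2+2s}-T))$ for $s\ge-T^2/2$.
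Let $Z$ be $\sqrt{\mathcal S}$ times an independent standard normal variable. For real $r$ and $|s|\le T$,
\[
\mathbb E\cos(Zr)=e^{-\kappa(\sqrt{T^2+r^2}-T)},\qquad \mathbb Ee^{sZ}=e^{\kappa(T-\sqrt{T^2-s^2})}\le e^{2s^2/T}.
\]
The choice $s=\pm\tau T/4$ gives $\mathbb P(|Z|>\tau)\le2e^{-\tau^2T/8}$. Define
\[
E_\kappa(t):=\mathbb E\Big[\cos\big(Z\sqrt{t^2+2Tt}\big)\,\mathbf 1_{|Z|\le\tau}\Big].
\]
Since the cosine is even, $E_\kappa$ is entire of exponential type at most $\tau$. On the real line $t^2+2Tt\ge-T^2$, and for $t\ge0$ we may take $r=\sqrt{t^2+2Tt}$ above. Hence
\begin{equation}\label{Ek}
|E_\kappa(t)|\le e^{\tau T}\quad(t\in\R),\qquad|E_\kappa(t)-e^{-\kappa t}|\le2e^{-\tau^2T/8}\quad(t\ge0).
\end{equation}
By the Paley--Wiener--Schwartz theorem, $E_\kappa$ has spectrum in $[-\tau,\tau]$.

\emph{Step 2: a contour representation.} Take Fourier transforms in $y$, and fix $|\xi'|\le b$ outside a null set. Let $u(t)$ and $g(t)$ be the transforms of $U$ and $G$, and put $r_0=\sqrt{b^2-|\xi'|^2}$. Then $g(t)=\int_{-r_0}^{r_0}\widetilde g(s)e^{ist}ds$ with $\widetilde g\in L^2$. For $\operatorname{Im}\zeta<0$, let $H(\zeta)=\int_0^\infty u(t)e^{-i\zeta t}dt$. Integration by parts gives
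\[
(\zeta^2+|\xi'|^2-n)^JH(\zeta)=p(\zeta)+\int_{-r_0}^{r_0}\frac{\widetilde g(s)}{i(\zeta-s)}\,ds,
\]
where $p$ is a polynomial of degree less than $2J$ whose coefficients are bounded by $C\|u\|_{H^{2J}}$. Therefore $H$ continues holomorphically to the complement of $[-r_0,r_0]\cup i[-b,b]$, and it is $O(1/|\zeta|)$ at infinity.

Let $r=r_0+\tau$, and let $\mathcal C$ be the polygonal path through $r$, $r+2i$, $-r+2i$ and $-r$. It stays at distance at least $\tau$ from the singular set, so $|H|\le C(\|u\|_{H^{2J}}+\|g\|_2)$ on $\mathcal C$. By Fourier inversion and Jordan's lemma, for $t>0$,
\[
2\pi u(t)=\int_{-r}^rH(s-i0)e^{ist}\,ds+\int_{\mathcal C}H(\zeta)e^{i\zeta t}\,d\zeta .
\]
Here $H(\cdot-i0)$ is the $L^2$ Fourier transform of $u\mathbf 1_{t>0}$.

\emph{Step 3: conclusion.} In the second integral, replace $e^{i\zeta t}$ by $e^{it\operatorname{Re}\zeta}E_{\operatorname{Im}\zeta}(t)$. This defines a function of $t\in\R$ with spectrum in $\{|\xi_d|\le r_0+2\tau\}$. Let $V$ be its inverse Fourier transform in $\xi'$ over $\{|\xi'|\le b\}$. Then $V$ has spectrum in $\{|\xi|\le b+2\tau\}$. Both bounds follow from \eqref{Ek} and the Cauchy--Schwarz inequality in $\xi'$.
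\end{proof}

\begin{proof}[Proof of Lemma~\ref{trig}]
Let $\mathcal P$ be the space of the polynomials in question, with the $L^2$ norm. Put $n=\#\Lambda\le(3s)^d$, so that $\|p\|_\infty\le\sqrt n\|p\|_2$.

We first localize \eqref{remez}. For $0<\gamma<1$ there is $L_\gamma$ with the following property. If $Q$ is a cube of side $r\ge1/s$ and $E\subset Q$ satisfies $|E|\ge\gamma|Q|$, then
\begin{equation}\label{locremez}
\sup_Q|p|\le e^{L_\gamma rs}\sup_E|p|+e^{-rs}\|p\|_\infty\qquad(p\in\mathcal P).
\end{equation}
Indeed, by Bernstein's inequality, $p$ differs on $Q$ from a Taylor polynomial of degree less than $j$ by at most $(2\pi ders/j)^j\|p\|_\infty$. Apply \eqref{remez} to that polynomial, with $j$ a sufficiently large multiple of $rs$.

Fix $r_0\in(0,1)$ with $L_{1/2}r_0\le\theta/4$. Let $\gamma>0$ be small in terms of $d$, $\theta$ and $r_0$, as required in Step 3. Then fix $r$, the reciprocal of an integer, with $L_\gamma r\le\gamma\theta/8$. Below, $s$ is large, and an event is \emph{likely} if it fails with probability at most $e^{-cs^d}$. An intersection of polynomially many such events is again likely.

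\emph{Step 1: most points add information.} Let $n_1=\max\{0,n-\lceil\gamma s^d\rceil\}$. For $0\le j<n_1$, let $\mathcal P_j$ be the subspace of $\mathcal P$ vanishing at $Z_1,\dots,Z_j$, and put
\[
\kappa_j(x):=\sup\{|p(x)|^2:p\in\mathcal P_j,\ \|p\|_2\le1\}.
\]
This is the sum of $|p(x)|^2$ over an orthonormal basis of $\mathcal P_j$. By translation invariance, $\mathbb E\kappa_j(x)=\mathbb E\dim\mathcal P_j\ge\gamma s^d$ for every $x$.

Partition the torus into cubes $Q$ of side $r$. Deleting one point adds at most one vector to the basis, so it increases $\int_Q\kappa_j$ by a number in $[0,1]$. Replacing one point therefore changes this integral by at most one. By the bounded differences inequality \cite{McD}, it is likely that $\int_Q\kappa_j\ge\gamma s^d|Q|/2$ for every $Q$. Call this event $\mathcal G_j$.

On $\mathcal G_j$, for each $Q$ there is $p\in\mathcal P_j$ with $\|p\|_2=1$, $\sup_Q|p|\ge3$ and $\|p\|_\infty\le\sqrt n\le e^{rs}$. By \eqref{locremez}, the set $\{\kappa_j^{1/2}\le e^{-L_\gamma rs}\}$ then has measure at most $\gamma$. Call $Z_{j+1}$ \emph{bad} if it lies in this set, and \emph{good} otherwise. The event $\mathcal G_j$ depends only on $Z_1,\dots,Z_j$. Apply the Azuma--Hoeffding inequality to the indicators of $\mathcal G_j\cap\{Z_{j+1}\text{ is bad}\}$. It follows that it is likely that at most $2\gamma(3s)^d$ of the first $n_1$ points are bad.

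\emph{Step 2: few singular values are small.} The number $\kappa_j(Z_{j+1})^{1/2}$ is the distance from the evaluation functional at $Z_{j+1}$ to the span of the earlier ones. Omitting bad points can only increase such distances. By Gram--Schmidt, the product of the singular values of the evaluation map at the good points is at least $e^{-L_\gamma rsn}\ge e^{-\gamma\theta sn/8}$. Each singular value is at most $n$. If $t$ of them are below $e^{-\theta s/4}$, then
\[
e^{-\gamma\theta sn/8}\le n^ne^{-t\theta s/4},\qquad\text{and so}\qquad t\le\gamma n.
\]
Let $\mathcal U$ be spanned by the kernel of the evaluation map and the corresponding $t$ right singular vectors. Then $\dim\mathcal U\le5\gamma(3s)^d$. Write any $p\in\mathcal P$ as $p_1+p_2$, with $p_1\in\mathcal U$ and $p_2\perp\mathcal U$. Then
\begin{equation}\label{p2}
\|p_2\|_\infty\le\sqrt n\|p_2\|_2\le ne^{\theta s/4}\max\nolimits_i|p(Z_i)|.
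\end{equation}

\emph{Step 3: the remaining points control $\mathcal U$.} At least $\theta s^d$ points have not been used, and they are independent of $\mathcal U$. If $\gamma$ is small enough, it is likely that they satisfy \eqref{net} for $\mathcal U$, with $r_0^d/2$ on the right-hand side. Apply \eqref{locremez}, with $1/2$ in place of $\gamma$, on a cube of side $r_0$ in which $|p_1|$ attains its maximum. Absorbing the last term gives
\[
\|p_1\|_\infty\le4e^{\theta s/4}\max\nolimits_i|p_1(Z_i)|\le4e^{\theta s/4}\big(\max\nolimits_i|p(Z_i)|+\|p_2\|_\infty\big).
\]
With \eqref{p2}, we obtain $\|p\|_\infty\le9ne^{\theta s/2}\max_i|p(Z_i)|\le e^{\theta s}\max_i|p(Z_i)|$.
\end{proof}

\end{document}
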